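# Covariate Balance by Thinning: Distributional Discrepancy under Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributional discrepancy minimization (DDM) for randomized experiments in which the assignment probabilities are arbitrary and only certain sets of units may be treated together. We show that every design obeying Chernoff bounds contains a balanced design. Cancelling each of its treatments with probability $\epsilon$, in a coordinated way, reduces the DDM objective to $O(\kappa^2/\epsilon^2)$, where $\kappa$ is the constant in the Chernoff bounds. This guarantee does not depend on the number of units, the number of covariates, or the assignment probabilities. Its dependence on $\kappa$ and $\epsilon$ is optimal, and a covariance bound cannot replace the Chernoff bounds. We also give a polynomial-time algorithm that needs only samples from the original design. Consequences include dimension-free covariate balance when the treated set must be a matching, a common independent set of two matroids, or an independent set of a graph, provided the probabilities leave some slack.

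## 1 INTRODUCTION

The precision of a randomized controlled trial depends on how well its design balances covariates between the treatment groups. Harshaw et al. (2024) measure imbalance by the operator norm of its covariance matrix. Minimizing this norm with prescribed assignment probabilities is the *Distributional Discrepancy Minimization (DDM)* problem. Their Gram–Schmidt Walk (GSW) design has objective at most $1$, while the objective of the Bernoulli design can grow linearly with the number of units. Rao and Zhang (2025) study unequal probabilities, and their Multiplicative Weights Update (MWU) design attains the better of these two guarantees up to a constant.

Probabilities are often unequal because treatment is rationed. Each clinic and each week may have a limited number of slots, or certain pairs of units may not be treated together. Such restrictions must hold for every realized assignment. Rao and Zhang observe that their MWU reduction respects any constraints that its oracle respects, but they do not construct a constrained oracle.

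For many constraints, dependent rounding already supplies an analogue of the Bernoulli design: a random allowed assignment that obeys Chernoff bounds. Moreover, cancelling a treatment never violates a capacity. This suggests using the Bernoulli benchmark as a starting point, and leads to the following question.

> *Can every design that concentrates like the Bernoulli design be made to balance like the GSW design by cancelling a small fraction of its treatments?*

### 1.1 Our Contributions

We answer this question affirmatively.

First, we prove that any design satisfying Chernoff bounds with constant $\kappa$ can be thinned at rate $\epsilon$ to have objective $O(\kappa^2/\epsilon^2)$. We assume no independence, negative dependence, or combinatorial structure. The bound stays the same as the assignment probabilities tend to zero.

Second, we identify the limits of this principle. The order $\kappa^2/\epsilon^2$ cannot be improved. A design with bounded covariance need not have any balanced thinning.

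Third, we give a black-box algorithm and apply it to matchings, matroid intersections, and conflict graphs. For these constraints, Chernoff bounds alone allow an objective as large as the expected number of treated units. We obtain bounds that are independent of the size of the experiment. We know of no earlier dimension-free DDM bounds for these three families.

### 1.2 Related Work

**Distributional Discrepancy.** The GSW algorithm is due to Bansal et al. (2018), and its sharp analysis to Harshaw et al. (2024). Guo, Spielman, and Zhang (2026) obtain the same covariance bound from an Ising model. These results let the designer choose among all assignments. We use GSW as our last step.

**Rounding under Constraints.** Chekuri et al. (2011) round fractional matchings and matroid intersections with Chernoff bounds, losing a small fraction of each marginal. Bansal (2019) obtains concentration for iterated rounding. Bérczi et al. (2026) study discrepancy under a matroid constraint, and Ercan (2026) constructs balancing laws for several structured families of constraints. Our reduction uses a constraint family only through a sampler and closure under taking subsets.

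**Thinning and Calibration.** Dwivedi et al. (2019) reject some points of an independent sample to lower its discrepancy. Smirnov and Vershynin (2026) discard steps of a walk with independent signs to keep it in a convex body. Those procedures are online, whereas ours is offline and accepts dependent inputs. In survey sampling, Deville and Särndal (1992) adjust weights to match covariate totals, and Tillé and Favre (2004) rebalance a sample by supplementing it. Our fractional thinning resembles calibration, but it also keeps every marginal exact.

**Information Bounds.** Our proof controls a data-dependent sum by mutual information (Russo and Zou, 2016; Xu and Raginsky, 2017), applied at many scales (Asadi et al., 2018; Zhou et al., 2022). It also uses thresholding (Donoho and Johnstone, 1994) and Stefanski's (1989) device of cancelling Gaussian noise with imaginary noise.

**Roadmap.** Section 2 fixes notation, and Section 3 defines the problem. Section 4 states our results, and Section 5 describes the algorithm. The Supplementary Materials contain all remaining proofs.

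## 2 NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The columns of $B\in\mathbb R^{m\times n}$ are $b_1,\dots,b_n$, and $\|B\|_{1,2}=\max_i\|b_i\|$. Inequalities and absolute values of vectors are entrywise, and $\preceq$ is the Loewner order. The identity matrix is $I$, the all-one vector is $\mathbf 1$, and mutual information is $\mathcal I(\cdot\,;\cdot)$.

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $u\lesssim v$ for $u\le Cv$.

## 3 PROBLEM SETUP

An assignment of $n$ units is a vector $z\in\{\pm1\}^n$, where $z_i=1$ means that unit $i$ is treated. Its *indicator* is $(z+\mathbf 1)/2$. A design $\mathcal D$ is a distribution of assignments. It is *feasible* for $p\in(0,1)^n$ if $\Pr(z_i=1)=p_i$ for all $i$.

Unit $i$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. The average treatment effect (ATE) and its Horvitz–Thompson estimator are

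$$\tau=\frac1n\sum_i\big(Y_i(1)-Y_i(0)\big),\qquad \hat\tau=\frac1n\Big(\sum_{z_i=1}\frac{Y_i(1)}{p_i}-\sum_{z_i=-1}\frac{Y_i(0)}{1-p_i}\Big).$$

### 3.1 The Constrained DDM Problem

**Problem 3.1.** Given $B$ with $\|B\|_{1,2}\le1$, probabilities $p$, and a family $\mathcal F\subseteq\{0,1\}^n$, find a feasible design whose indicators lie in $\mathcal F$ and which minimizes

$$f_B(\mathcal D)=\|\operatorname{Cov}_{z\sim\mathcal D}(Bz)\|.$$

We consider *down-closed* families, in which removing a unit from an allowed treated set gives an allowed set. The following result handles $\mathcal F=\{0,1\}^n$.

**Theorem 3.2 (Harshaw et al., 2024).** Given $B$ with $\|B\|_{1,2}\le1$ and $y\in[0,1]^n$, the GSW algorithm returns in polynomial time a random assignment with $\Pr(z_i=1)=y_i$ for all $i$ and $\operatorname{Cov}(Bz)\preceq I$.

Our starting point is a *baseline* design, described by its random indicator $w$.

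**Definition 3.3.** Let $\kappa\ge1$. A random $w\in\{0,1\}^n$ with mean $q\in(0,1]^n$ is *$\kappa$-Chernoff* if, for all $a\in[0,1]^n$ and $r>0$,

$$\Pr\big(|\langle a,w-q\rangle|\ge r\big)\le2\exp\Big(-\frac{r^2}{\kappa(\langle a,q\rangle+r)}\Big).\tag{1}$$

A design is a *thinning* of $w$ if it can be coupled with $w$ so that $z_i=1$ implies $w_i=1$.

By Bernstein's inequality, every Bernoulli design is $2$-Chernoff.

### 3.2 Why Slack Is Needed

Theorem 3.2 fails badly when capacities are fully used. Let the units be the edges of a cycle of even length $n$, and require the treated set to be a matching. Let $B$ be a single row with entries $+1,-1,+1,\dots$ around the cycle, and let $p=\frac{1-\epsilon}2\mathbf 1$.

Under a feasible design, $\mathbb E[Bz]=0$. The matching falls short of $n/2$ edges by $\epsilon n/2$ on average, so it is perfect with probability at least $1-\epsilon n/2$. A perfect matching has $Bz=\pm n$. Hence

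$$f_B(\mathcal D)\ge n^2(1-\epsilon n/2).\tag{2}$$

For $\epsilon=0$ this is $n^2$. For $0<\epsilon\le1/4$, choosing $n=2\lfloor1/(2\epsilon)\rfloor$ gives $f_B(\mathcal D)\ge1/(8\epsilon^2)$.

## 4 OUR RESULTS

Throughout, $0<\epsilon\le1/2$ and $\|B\|_{1,2}\le1$.

### 4.1 Limits of Thinning

We begin with the best guarantee one could hope for.

**Proposition 4.1.**

1. For every even integer $\kappa\ge2$ and every $\epsilon$, there are a $\kappa$-Chernoff baseline and a one-row matrix $B$ such that every thinning feasible for $(1-\epsilon)q$ has $f_B(\mathcal D)\ge\kappa^2/(800\epsilon^2)$.
2. For every square $n\ge4$, there are a baseline with $\|\operatorname{Cov}(2w-\mathbf 1)\|\le2$ and a matrix $B$ such that every thinning feasible for $(1-\epsilon)q$ has $f_B(\mathcal D)\ge\sqrt n/16$.

The second part shows that robustness, in the usual sense of a bounded assignment covariance, is too weak a hypothesis.

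### 4.2 An Efficient Thinning Design

Our main theorem matches the first lower bound.

**Theorem 4.2.** Let $w$ be $\kappa$-Chernoff with mean $q$, and let $0<p\le(1-\epsilon)q$.

1. There is a thinning $\mathcal D$ of $w$ that is feasible for $p$ and satisfies
$$f_B(\mathcal D)\le C\kappa^2/\epsilon^2.\tag{3}$$
If $p=(1-\epsilon)q$, the coupling can be chosen so that, given any value of $w$, each treatment is cancelled with probability at most $2\epsilon$.
2. Given independent samples of $w$, Algorithm 1 draws from a design that is exactly feasible for $p$ and satisfies (3). Its treated set is contained in one of the samples. The expected numbers of samples and arithmetic operations are polynomial in $m$, $n$, $\epsilon^{-1}$ and $p_{\min}^{-1}$, where $p_{\min}=\min_ip_i$.

Thus, to obtain a dimension-free bound for Problem 3.1 on a down-closed family, it is enough to sample from that family with Chernoff bounds and slightly larger marginals. The sampler need not see the covariates.

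**Corollary 4.3.** Problem 3.1 has the following solutions. Each can be sampled in expected time polynomial in the input size, $\epsilon^{-1}$ and $p_{\min}^{-1}$.

1. Let $\mathcal F$ consist of the matchings of a graph, or the common independent sets of two matroids. If $p\in(1-\epsilon)\operatorname{conv}(\mathcal F)$, there is a solution with $f_B(\mathcal D)\le C\epsilon^{-4}$.
2. Let $\mathcal F$ consist of the independent sets of a graph on the units. If $p_i+\sum_{j\sim i}p_j\le1/5$ for every $i$, there is a solution with $f_B(\mathcal D)\le C$.

Part 1 covers simultaneous caps on two crossed factors, such as clinic and week. For maximum degree $\Delta$, part 2 permits $p_i=1/(5(\Delta+1))$, and its bound does not depend on $\Delta$. On a clique, no feasible design exists for a common probability above $1/(\Delta+1)$.

If treatments may also be added, the probabilities need not change at all.

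**Corollary 4.4.** Let $w$ be $\kappa$-Chernoff with mean $p\in(0,1)^n$. There is a design feasible for $p$ that satisfies (3) and can be coupled with $w$ so that each unit $i$ changes group with probability at most $2\epsilon p_i$.

**Estimating the ATE.** Let $X\in\mathbb R^{n\times d}$ be a covariate matrix with rows of norm at most $1$, and let $\phi\in(0,1)$. Following Harshaw et al. (2024), take

$$B=\begin{pmatrix}\sqrt\phi\, I\\ \sqrt{1-\phi}\,X^\top\end{pmatrix}.$$

Their ridge regression bound then extends to constrained experiments.

**Proposition 4.5.** Put $\mu_i=Y_i(1)/p_i+Y_i(0)/(1-p_i)$. Under the designs of Theorem 4.2 for this $B$, the estimator $\hat\tau$ is unbiased and

$$\operatorname{Var}(\hat\tau)\le\frac{C\kappa^2}{\epsilon^2n^2}\min_{\beta\in\mathbb R^d}\Big\{\frac{\|\mu-X\beta\|^2}{\phi}+\frac{\|\beta\|^2}{1-\phi}\Big\}.$$

## 5 OUR ALGORITHM

We thin in two stages. The first stage gives each treated unit a retention probability, chosen to offset the imbalance of the baseline draw. The second rounds these probabilities by GSW, which adds at most $1$ to the objective. The difficulty is to show that good retention probabilities exist.

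**Theorem 5.1.** If $w$ is $\kappa$-Chernoff with mean $q$, there is a function $y=y(w)$ such that

$$(1-2\epsilon)w\le y\le w,\qquad \mathbb Ey=(1-\epsilon)q,\qquad \|\operatorname{Cov}(By)\|\le C\kappa^2/\epsilon^2.$$

The domain of this function may be exponentially large, so Algorithm 1 optimizes over a batch of samples instead. It imposes the marginals exactly on that batch, and it needs neither $q$ nor $\kappa$.

> **Algorithm 1** THIN$(B,p,\epsilon)$
>
> 1. Set $N=\lceil10n^6/(\epsilon^2p_{\min})\rceil$.
> 2. Draw independent baseline samples $w^1,\dots,w^N$. Redraw the whole batch until $\frac1N\sum_kw^k\ge p$.
> 3. Subject to $0\le y^k\le w^k$ and $\frac1N\sum_ky^k=p$, minimize the following convex function to within additive error $1$:
> $$\Big\|\frac1N\sum_kB(y^k-p)(y^k-p)^\top B^\top\Big\|.$$
> 4. Choose $k$ uniformly, and return the output of GSW on $(B,y^k)$.

### 5.1 The Dual Inequality

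As in Rao and Zhang (2025), we treat the operator norm as a game against an adversary. Our adversary sees $w$ and chooses a direction $\lambda(w)$ in which to measure imbalance. The next inequality compares the imbalance it can find with the correction available from the treated units.

**Theorem 5.2.** Let $w$ be $\kappa$-Chernoff with mean $q$. For every function $\lambda=\lambda(w)\in\mathbb R^m$ and every fixed $\ell\in\mathbb R^n$,

$$\mathbb E\langle\lambda,B(w-q)\rangle\le\epsilon\sum_i\mathbb E\big[w_i\,|\langle b_i,\lambda\rangle-\ell_i|\big]+\frac{C\kappa}{\epsilon}\operatorname{tr}\big(\operatorname{Cov}(\lambda)^{1/2}\big).\tag{4}$$

The numbers $\ell_i$ are the multipliers of the marginal constraints.

Hypothesis (1) concerns fixed test vectors, while $\lambda$ depends on $w$. To bridge this gap, we write $v$ and $|v|$ as integrals over scales of bounded trigonometric functions. At each scale we estimate these functions without bias from a noisy copy of $\lambda$, and we pay for the information that the copy carries about $w$. The noise has a ridge covariance, which is small in the directions occupied by many units. This choice removes the dependence on $m$, $n$ and $q$.

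## 6 CONCLUDING REMARKS

Chernoff bounds and a little slack suffice for dimension-free covariate balance under any down-closed constraint.

Three limitations remain. For matchings and matroid intersections, (2) and Corollary 4.3 place the worst-case objective between orders $\epsilon^{-2}$ and $\epsilon^{-4}$, and we do not determine the exponent. The robustness term in Proposition 4.5 has the GSW form, and does not shrink with the Bernoulli variances $p_i(1-p_i)$. Finally, we have not optimized the constants or the batch size, and we make no empirical claims.

# Supplementary Materials

## A Proof of Theorem 5.2

Write $\xi=w-q$.

### A.1 Two Elementary Tools

The first lemma extends (1) to test vectors that carry little information about $w$.

**Lemma A.1.** There is a universal $C_0\ge1$ such that the following holds with $K=C_0\kappa$. Let $O$ be jointly distributed with $w$, let $a=a(O)\in[-1,1]^n$, and let $0<\delta\le1$. Then

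$$|\mathbb E\langle a,\xi\rangle|\le\frac K\delta\,\mathcal I(w;O)+\delta\,\mathbb E\langle|a|,q\rangle+\delta K\,\mathbb E\|a\|_\infty^2.$$

*Proof.* First fix a deterministic $a\in[0,1]^n$, and put $Z=\langle a,\xi\rangle$ and $\nu=\langle a,q\rangle$. By (1),

$$\Pr(|Z|\ge r)\le2e^{-r^2/(2\kappa\nu)}+2e^{-r/(2\kappa)}.$$

Integrating this tail gives $\mathbb EZ^4\lesssim(\kappa\nu+\kappa^2)^2$. It also gives $\mathbb Ee^{2|uZ|}\le Ce^{Cu^2\kappa\nu}$ for $|u|\le1/(8\kappa)$. Use $e^x\le1+x+x^2e^{|x|}$, the identity $\mathbb EZ=0$, and Cauchy–Schwarz. With $A=u^2(\kappa\nu+\kappa^2)$, we get

$$\mathbb Ee^{uZ}\le1+CAe^{CA}\le e^{2CA}.$$

For a nonzero deterministic $a\in[-1,1]^n$, apply this to the positive and negative parts of $a/\|a\|_\infty$, and combine them by Cauchy–Schwarz. This yields

$$\log\mathbb Ee^{u\langle a,\xi\rangle}\lesssim u^2\big(\kappa\langle|a|,q\rangle+\kappa^2\|a\|_\infty^2\big)\qquad\text{for }|u|\le\frac1{16\kappa}.$$

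So, if $C_0$ is large enough,

$$\log\mathbb Ee^{\delta\langle a,\xi\rangle/K}\le\delta^2\big(\langle|a|,q\rangle/K+\|a\|_\infty^2\big).$$

Now use the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. Take $P$ to be the law of $w$ given $O$, take $Q$ to be the law of $w$, and take $F=\delta\langle a(O),\xi\rangle/K$. Average over $O$ and multiply by $K/\delta$. The same argument applies to $-a$. ∎

The second lemma cancels Gaussian noise exactly, while keeping the estimate small near zero.

**Lemma A.2.** Let $\psi$ be $\sin^8$ or $\sin^9$, let $\sigma\in[0,1]$, and let $G$ be a standard Gaussian. There is a real function $\psi_\sigma$ such that, for all $u\in\mathbb R$,

$$\mathbb E\,\psi_\sigma(u+\sigma G)=\psi(u),\qquad|\psi_\sigma(u)|\le C_1\min\{1,u^8+\sigma^8\},$$

where $C_1$ is universal.

*Proof.* Let $\mathrm i=\sqrt{-1}$ and set $\psi_\sigma(u)=\mathbb E\,\psi(u+\mathrm i\sigma G)$. This is real because $G$ is symmetric. The operation multiplies each term $e^{\mathrm iku}$ of the trigonometric polynomial $\psi$ by $e^{k^2\sigma^2/2}$. Averaging over real noise multiplies that term by $e^{-k^2\sigma^2/2}$, which proves the identity. Next,

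$$|\sin(u+\mathrm i\sigma G)|\le|\sin u|+|\sinh(\sigma G)|\le(|\sin u|+\sigma)e^{|G|}.$$

Hence $|\psi_\sigma(u)|\le2(|\sin u|+\sigma)^8\,\mathbb Ee^{9|G|}$, which proves the bound. ∎

### A.2 Noisy Copies of the Dual Vector

Subtracting $\mathbb E\lambda$ from $\lambda$ and adjusting $\ell$ changes neither side of (4). We therefore assume $\mathbb E\lambda=0$.

Let $D=\operatorname{Cov}(\lambda)^{1/2}$. The case $D=0$ is trivial. Otherwise, we work in the range of $D$ and project each $b_i$ onto it, so that $D$ is positive definite. Scaling $\lambda$ and $\ell$ together, we also assume $\operatorname{tr}D=1$. In particular, $\mathbb E\|\lambda\|^2=\operatorname{tr}D^2\le1$.

Define

$$u_i=\langle b_i,\lambda\rangle,\qquad\Psi=\sum_iq_i\,\mathbb E|u_i|,\qquad S=\sum_iq_i\,b_ib_i^\top.$$

Fix $\delta\in(0,1]$ and put $\alpha=\delta^2/K$. For each scale $s>0$, let

$$\Gamma_s=\begin{cases}s^2\min\{I,(D/s)^{1/2}\},&s\le1,\\ s^{3/2}D,&s>1,\end{cases}\qquad\Sigma_s=\Big(\Gamma_s^{-1}+\frac{\alpha}{s^2}S\Big)^{-1}.$$

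The minimum is taken eigenvalue by eigenvalue. Note that $\Sigma_s\preceq\Gamma_s\preceq s^2I$.

The noisy copy at scale $s$ is $O_s=\lambda+\eta_s$, where $\eta_s\sim\mathcal N(0,\Sigma_s)$ is independent of $w$. Set

$$\sigma_{i,s}^2=\frac{b_i^\top\Sigma_sb_i}{s^2}\le1,\qquad R(s)=\sum_iq_i\sigma_{i,s}^8,\qquad J(s)=\mathcal I(w;O_s).$$

We will repeatedly use

$$\int_0^\infty\min\{v^2/s^2,1\}\,ds=2|v|.\tag{5}$$

The next two claims bound the total noise and the total information.

**Claim A.3.** $\int_0^\infty R(s)\,ds\le5/\alpha$.

*Proof.* Since $\|b_i\|\le1$, Hölder's inequality in an eigenbasis of $\Sigma_s$ gives $(b_i^\top\Sigma_sb_i)^4\le b_i^\top\Sigma_s^4b_i$. Also $S\preceq(s^2/\alpha)\Sigma_s^{-1}$. Therefore

$$R(s)\le\frac{\operatorname{tr}(S\Sigma_s^4)}{s^8}\le\frac{\operatorname{tr}(\Sigma_s^3)}{\alpha s^6}\le\frac{\operatorname{tr}(\Gamma_s^3)}{\alpha s^6},$$

where the last step uses monotonicity of eigenvalues. An eigenvalue $t\le1$ of $D$ contributes

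$$t+\int_t^1(t/s)^{3/2}ds+\int_1^\infty t^3s^{-3/2}ds\le5t$$

to $\int_0^\infty s^{-6}\operatorname{tr}(\Gamma_s^3)\,ds$. The eigenvalues of $D$ sum to $1$. ∎

**Claim A.4.** $\int_0^\infty J(s)\,ds\lesssim1+\alpha\Psi$.

*Proof.* The integral is finite. Indeed, $J(s)\le n\log2$. Moreover, Gaussians maximize entropy for a given covariance, so

$$J(s)\le\tfrac12\log\det(I+\Sigma_s^{-1}D^2)=O(s^{-3/2})\qquad\text{as }s\to\infty.$$

We compare the scales $s$ and $2s$. Using standard Gaussian noises independent of each other and of $(w,\eta_{2s})$, define

$$U=\lambda+\Gamma_s^{1/2}G,\qquad V_i=\frac{\sqrt{\alpha q_i}}s\,u_i+G_i'\quad(1\le i\le n).$$

The vector

$$\Sigma_s\Big(\Gamma_s^{-1}U+\sum_i\frac{\sqrt{\alpha q_i}}sV_ib_i\Big)$$

equals $\lambda$ plus independent $\mathcal N(0,\Sigma_s)$ noise. Also, $U$ and $O_{2s}$ are independent given $w$. Data processing and the chain rule therefore give

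$$J(s)\le J(2s)+\mathcal I(w;U)+\mathcal I(w;V\mid O_{2s},U).\tag{6}$$

The middle term is at most $\frac12\log\det(I+\Gamma_s^{-1}D^2)$. An eigenvalue $t$ of $D$ contributes at most

$$\int_0^t\log(1+t^2/s^2)\,ds+\int_t^1(t/s)^{3/2}ds+\int_1^\infty ts^{-3/2}ds\lesssim t$$

to its integral. So the middle term has integral $O(1)$.

For the last term, let each $\hat u_i$ be any function of $O_{2s}$. Conditional mutual information is at most the average KL divergence to any reference law that depends only on the conditioning variables. Take as reference the Gaussian with identity covariance and means $\sqrt{\alpha q_i}\,\hat u_i/s$. Then

$$\mathcal I(w;V\mid O_{2s},U)\le\frac{\alpha}{2s^2}\sum_iq_i\,\mathbb E(u_i-\hat u_i)^2.\tag{7}$$

Put $r=2s$, and write $\langle b_i,O_r\rangle=u_i+e_i$ with $e_i\sim\mathcal N(0,r^2\sigma_{i,r}^2)$. Let $\hat u_i=u_i+e_i$ if $|u_i+e_i|>2r$, and let $\hat u_i=0$ otherwise.

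- If $|u_i|>r$, we use $|u_i-\hat u_i|\le2r+|e_i|$.
- If $|u_i|\le r$, passing the threshold requires $|e_i|>r$. Hence $(u_i-\hat u_i)^2\le u_i^2+e_i^8/r^6$.

Since $e_i$ is independent of $u_i$, these bounds give

$$\mathbb E(u_i-\hat u_i)^2\lesssim r^2\big(\mathbb E\min\{u_i^2/r^2,1\}+\sigma_{i,r}^8\big).$$

By (5) and Claim A.3, the right side of (7) has integral $O(\alpha\Psi+1)$.

Finally, integrate (6). Since $\int_0^\infty J(2s)\,ds=\frac12\int_0^\infty J(s)\,ds$ is finite, we can move it to the left side. ∎

### A.3 Summing over Scales

Put $v_i=u_i-\ell_i$. Let $s_i=\infty$ if $|\ell_i|\le2$, and let $s_i=1$ otherwise.

**Lemma A.5.** For $\psi\in\{\sin^8,\sin^9\}$, every $\ell$, and every $\delta\in(0,1]$,

$$\Big|\mathbb E\sum_i\xi_i\int_0^{s_i}\psi(v_i/s)\,ds\Big|\lesssim\frac K\delta+\delta\Psi+\delta\sum_iq_i\,\mathbb E\min\{|v_i|,s_i\}.$$

*Proof.* Fix $s$, and define $a=a(O_s)\in[-1,1]^n$ by

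$$a_i=\frac{\mathbb 1\{s<s_i\}}{C_1}\,\psi_{\sigma_{i,s}}\Big(\frac{\langle b_i,O_s\rangle-\ell_i}s\Big).$$

Lemma A.2 gives

$$\mathbb E[a_i\mid w]=C_1^{-1}\,\mathbb 1\{s<s_i\}\,\psi(v_i/s)$$

and

$$|a_i|\lesssim\mathbb 1\{s<s_i\}\Big(\min\{v_i^2/s^2,1\}+\frac{\langle b_i,\eta_s\rangle^8}{s^8}+\sigma_{i,s}^8\Big).\tag{8}$$

Consequently,

$$\mathbb E\langle|a|,q\rangle\lesssim\sum_{i:\,s<s_i}q_i\,\mathbb E\min\{v_i^2/s^2,1\}+R(s).$$

For $s>1$, only units with $|\ell_i|\le2$ remain, and $\operatorname{tr}\Sigma_s\le\operatorname{tr}\Gamma_s=s^{3/2}$. We also have $\mathbb E\|\eta_s\|^8\le105(\operatorname{tr}\Sigma_s)^4$. So (8) gives

$$\mathbb E\|a\|_\infty^2\le\mathbb E\|a\|_\infty\lesssim\frac{\mathbb E(\|\lambda\|+2)^2}{s^2}+\frac{(\operatorname{tr}\Sigma_s)^4}{s^8}\lesssim s^{-2}.$$

For $s\le1$, we simply use $\|a\|_\infty\le1$.

Apply Lemma A.1 at each scale and integrate. Expectation and integration commute because $w$ takes finitely many values and (5) gives absolute convergence. By Claims A.3 and A.4, the left side of the lemma is at most a constant times

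$$\frac K\delta(1+\alpha\Psi)+\delta\sum_iq_i\,\mathbb E\min\{|v_i|,s_i\}+\frac\delta\alpha+\delta K.$$

Substituting $\alpha=\delta^2/K$ finishes the proof. ∎

*Proof of Theorem 5.2.* We apply Lemma A.5 twice.

**Step 1: the imbalance is controlled by $\Psi$.** For every real $v$,

$$\int_0^\infty\sin^9(v/s)\,ds=v\int_0^\infty\frac{\sin^9t}{t^2}\,dt.$$

The last integral is positive, because its contributions from successive intervals of length $\pi$ alternate in sign and strictly decrease in size. Lemma A.5 with $\ell=0$ and $\psi=\sin^9$ thus gives

$$\mathbb E\langle\lambda,B\xi\rangle=\mathbb E\sum_i\xi_iu_i\lesssim K/\delta+\delta\Psi\qquad\text{for all }\delta\in(0,1].\tag{9}$$

**Step 2: $\Psi$ is controlled by the treated units.** Now use the given $\ell$, and let

$$g_i(v)=\int_0^{s_i}\sin^8(v/s)\,ds=|v|\int_{|v|/s_i}^\infty\frac{\sin^8t}{t^2}\,dt.$$

For $x\ge0$, summing over periods shows that $\int_x^\infty t^{-2}\sin^8t\,dt$ lies between two positive constant multiples of $1/(1+x)$. Hence

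$$\min\{|v|,s_i\}\lesssim g_i(v)\lesssim\min\{|v|,s_i\}.$$

Put $\Phi=\sum_iq_i\,\mathbb Eg_i(v_i)$. We claim that $\Psi\lesssim\Phi$.

- If $|\ell_i|\le2$, then $s_i=\infty$ and $|\ell_i|=|\mathbb Ev_i|\le\mathbb E|v_i|$. So $\mathbb E|u_i|\le2\,\mathbb E|v_i|$.
- If $|\ell_i|>2$, then $\mathbb E|u_i|\le1$ and Markov's inequality give $\Pr(|u_i|\le3/2)\ge1/3$. So $\mathbb E\min\{|v_i|,1\}\ge1/6\ge\mathbb E|u_i|/6$.

This proves the claim. Lemma A.5 with $\psi=\sin^8$ now gives

$$\mathbb E\sum_iw_ig_i(v_i)\ge\Phi-C(K/\delta+\delta\Phi).$$

Choose $\delta$ to be a universal constant with $C\delta\le1/2$. Then

$$\Psi\lesssim\Phi\lesssim\sum_i\mathbb E[w_i|v_i|]+K.\tag{10}$$

**Step 3: combining the bounds.** Substitute (10) into (9), and take $\delta=c\epsilon$ there with $c$ small enough. We obtain

$$\mathbb E\langle\lambda,B\xi\rangle\le\epsilon\sum_i\mathbb E[w_i|v_i|]+C\kappa/\epsilon,$$

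which is (4) under our normalization. ∎

## B Proofs for the Thinning Design

*Proof of Theorem 5.1.* Let $\mathcal H$ be the set of functions $h=h(w)\in\mathbb R^n$ with $|h|\le w$ and $\mathbb Eh=0$. For each $h\in\mathcal H$, the vector

$$y=(1-\epsilon)w-\epsilon h$$

has the required range and mean.

Let $\Lambda$ be the set of functions $\lambda=\lambda(w)\in\mathbb R^m$ with $\mathbb E\lambda=0$ and $\operatorname{tr}(\operatorname{Cov}(\lambda)^{1/2})\le1$. Identify a centered function $Z(w)$ with the matrix whose columns are $\sqrt{\Pr(w=\omega)}\,Z(\omega)$, for $\omega$ in the support of $w$. Its singular values are the square roots of the eigenvalues of $\operatorname{Cov}(Z)$, apart from zeros. Thus $\Lambda$ is a section of the nuclear norm ball, and it is convex and compact. Duality of the operator and nuclear norms gives

$$\|\operatorname{Cov}(Z)\|^{1/2}=\max_{\lambda\in\Lambda}\mathbb E\langle\lambda,Z\rangle.$$

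The maximum is attained at a multiple of the centered function $\theta\langle\theta,Z\rangle$, where $\theta$ is a top eigenvector of $\operatorname{Cov}(Z)$.

The set $\mathcal H$ is also convex and compact. By the minimax theorem,

$$\min_{h\in\mathcal H}\|\operatorname{Cov}(By)\|^{1/2}=\max_{\lambda\in\Lambda}\min_{h\in\mathcal H}\Big\{(1-\epsilon)\mathbb E\langle\lambda,B(w-q)\rangle-\epsilon\sum_i\mathbb E[h_i\langle b_i,\lambda\rangle]\Big\}.$$

Fix $\lambda$, and let $\ell_i$ be a median of $\langle b_i,\lambda\rangle$ given $w_i=1$. Take

$$h_i=w_i\operatorname{sign}(\langle b_i,\lambda\rangle-\ell_i),$$

where the value of the sign at zero is chosen in $[-1,1]$ so that $\mathbb Eh_i=0$. Then $h\in\mathcal H$ and

$$\mathbb E[h_i\langle b_i,\lambda\rangle]=\mathbb E\big[w_i|\langle b_i,\lambda\rangle-\ell_i|\big].$$

By Theorem 5.2, the expression in braces is at most $C\kappa/\epsilon$. ∎

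*Proof of Theorem 4.2, part 1.* Let $T$ be diagonal with entries $p_i/((1-\epsilon)q_i)\le1$. Apply Theorem 5.1 to the matrix $BT$ to obtain $y$, and run GSW on $(B,Ty)$.

The resulting design is feasible for $p$. It is a thinning because $Ty$ vanishes wherever $w$ does. By Theorem 3.2 and the law of total covariance,

$$\operatorname{Cov}(Bz)\preceq I+4\operatorname{Cov}(BTy),\tag{11}$$

which gives (3). If $p=(1-\epsilon)q$, then $T=I$, and the cancellation bound follows from $y\ge(1-2\epsilon)w$. ∎

*Proof of Theorem 4.2, part 2.* The test in Step 2 is exactly the condition that Step 3 has a solution. Given any accepted batch, the output has marginals $p$ and its treated set is contained in some $w^k$. Let $M$ be the objective value reached in Step 3. The conditional mean of $z$ does not depend on the batch, so, as in (11),

$$f_B(\mathcal D)\le1+4\,\mathbb EM.$$

We always have $M\le n^2$. It remains to show that most batches admit a good solution.

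Put $\theta=1-\epsilon/2$ and $p'=p/\theta$. Since $\theta^2\ge1-\epsilon$, we have $p'\le(1-\epsilon/2)q$. The construction in part 1, with $\epsilon/2$ in place of $\epsilon$, gives a function $x(w)$ such that

$$0\le x(w)\le w,\qquad\mathbb Ex=p',\qquad\|\operatorname{Cov}(Bx)\|\le A:=C\kappa^2/\epsilon^2.$$

Write $x^k=x(w^k)$, $\bar x=\frac1N\sum_kx^k$, and $\zeta=\epsilon/(2n)$. Call the batch *good* if $|\bar x-p'|\le\zeta p'$ and

$$\Big\|\frac1N\sum_kB(x^k-p')(x^k-p')^\top B^\top\Big\|\le A+1.$$

By Chebyshev's inequality and a union bound, the first condition fails with probability at most $n/(N\zeta^2p_{\min})$. Each summand in the second condition has Frobenius norm at most $n^2$. Chebyshev's inequality in that norm bounds its failure probability by $n^4/N$. By the choice of $N$, a batch is good with probability at least $1-1/(2n^2)$.

On a good batch, set $\rho_i=p_i/\bar x_i$ and $y_i^k=\rho_ix_i^k$. Then

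$$\rho_i\le\frac\theta{1-\zeta}\le1,\qquad|\rho_i-\theta|=\rho_i\Big|1-\frac{\bar x_i}{p_i'}\Big|\le\zeta.$$

So these $y^k$ satisfy the constraints of Step 3, and the batch is accepted. Moreover,

$$\|B(y^k-p)-\theta B(x^k-p')\|\le n\zeta\le1.$$

Their objective value is therefore at most $2(A+1)+2$, and $M\le2A+5$.

An accepted batch fails to be good with probability at most $1/n^2$. Hence $\mathbb EM\le2A+6$, which proves (3). The expected number of batches is at most $2$. Step 3 minimizes an efficiently computable convex function over an explicit polytope, which takes polynomial time by the ellipsoid method. ∎

*Proof of Corollary 4.4.* Put

$$\rho_i=\frac{\epsilon p_i}{1-(1-\epsilon)p_i}\in[0,1].$$

Apply Theorem 5.1 to the columns $(1-\rho_i)b_i$, and set $y_i'=\rho_i+(1-\rho_i)y_i$. Then $\mathbb Ey'=p$ and $\|\operatorname{Cov}(By')\|\lesssim\kappa^2/\epsilon^2$. Running GSW on $(B,y')$ gives (3), as in (11). Unit $i$ changes group with probability

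$$\mathbb E|y_i'-w_i|\le\mathbb E(y_i'-y_i)+\mathbb E(w_i-y_i)=2\epsilon p_i.\qquad∎$$

## C Proofs for the Applications

We use the following form of a result of Chekuri et al. (2011, Theorem 1.1).

**Theorem C.1.** Let $P$ be a matching polytope or a matroid intersection polytope. Given $x\in P$ and $0<\gamma<1/2$, one can sample in polynomial time a vertex $w$ of $P$ with $\mathbb Ew=(1-\gamma)x$ and the following property. For all $a\in[0,1]^n$ and $t>0$, with $\nu=\mathbb E\langle a,w\rangle$,

$$\Pr\big(|\langle a,w\rangle-\nu|\ge t\nu\big)\le2\exp\big(-c\gamma\nu\min\{t,t^2\}\big).$$

*Proof of Corollary 4.3, part 1.* Take $\gamma=\epsilon/2$ and $x=p/(1-\gamma)^2$. This point lies in $P=\operatorname{conv}(\mathcal F)$, because $(1-\gamma)^2\ge1-\epsilon$ and $0\in P$.

Since $\min\{t,t^2\}\ge t^2/(1+t)$, Theorem C.1 gives an $O(1/\epsilon)$-Chernoff baseline. Its mean $q$ satisfies $p=(1-\epsilon/2)q$. Apply Theorem 4.2 with parameter $\epsilon/2$. ∎

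*Proof of Corollary 4.3, part 2.* Put $\rho_i=5p_i/2$, so that $\rho_i+\sum_{j\sim i}\rho_j\le1/2$. Toss independent coins $\chi_i\sim\mathrm{Bernoulli}(\rho_i)$, and let

$$w_i=\chi_i\prod_{j\sim i,\ j<i}(1-\chi_j).$$

The treated set is independent in the graph. A union bound gives $q_i\ge\rho_i/2$, so $p\le\frac45q$.

Fix $a\in[0,1]^n$, and consider the Doob martingale of $\langle a,w\rangle$ that reveals the coins in order. Coin $i$ affects only $w_i$ and the indicators of later neighbors of $i$. The two possible values of the $i$th increment therefore differ by at most

$$d_i=a_i+\sum_{j\sim i}\rho_ja_j\le3/2.$$

The conditional variances sum to at most

$$\sum_i\rho_id_i^2\le\frac32\sum_i\rho_id_i\le\frac94\sum_i\rho_ia_i\le\frac92\langle a,q\rangle.$$

Freedman's (1975) inequality bounds the two-sided tail at $r$ by $2\exp(-r^2/(2V+2Lr/3))$, for a martingale with increments bounded by $L$ and total conditional variance at most $V$. Hence $w$ is $9$-Chernoff. Apply Theorem 4.2 with $\epsilon=1/5$. ∎

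*Proof of Proposition 4.5.* For a feasible design,

$$\hat\tau-\tau=\frac1{2n}\langle\mu,z-\mathbb Ez\rangle,$$

which has mean zero. For any $\beta$, we have $\mu=B^\top\theta$, where $\theta$ stacks $(\mu-X\beta)/\sqrt\phi$ above $\beta/\sqrt{1-\phi}$. Thus $\operatorname{Var}(\hat\tau)\le f_B(\mathcal D)\|\theta\|^2/(4n^2)$. Apply (3) and minimize over $\beta$. ∎

## D Proof of Proposition 4.1

*Part 1.* Take $L=\lfloor1/(4\epsilon^2)\rfloor$ blocks of $k=\kappa/2$ units. The baseline treats each whole block independently with probability $1/2$. It is $\kappa$-Chernoff by Bernstein's inequality. Let $B=\mathbf 1^\top$.

Let $H\sim\mathrm{Binomial}(L,1/2)$ count the treated blocks, and let $Z$ count the units treated by the thinning. Then $Z\le kH$ and $\mathbb EZ=(1-\epsilon)kL/2$. By symmetry, $\mathbb E(L/2-H)_+^2=L/8$. The triangle inequality in $L^2$ gives

$$\sqrt{\operatorname{Var}Z}\ge\sqrt{\mathbb E(\mathbb EZ-kH)_+^2}\ge k\Big(\sqrt{L/8}-\frac{\epsilon L}2\Big)\ge\frac{k\sqrt L}{10},$$

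where the last step uses $\epsilon\sqrt L\le1/2$. Since $L\ge1/(8\epsilon^2)$,

$$f_B(\mathcal D)=4\operatorname{Var}Z\ge\frac{\kappa^2}{800\epsilon^2}.$$

*Part 2.* Take $L=\sqrt n$ blocks of $L$ units. The baseline picks one block uniformly and leaves it untreated. It treats every other unit independently with probability $1/2$.

Let $e$ be the indicator of the chosen block. The law of total covariance gives

$$\operatorname{Cov}(2w-\mathbf 1)\preceq I+\mathbb E[ee^\top]\preceq2I.$$

Let the rows of $B$ be the block indicators. Since $q_i=(1-1/L)/2\ge1/4$, the thinning treats at least $L/8$ units of the first block on average. With probability at least $1/L$, it treats none of them. Therefore

$$f_B(\mathcal D)\ge4\cdot\frac1L\Big(\frac L8\Big)^2=\frac{\sqrt n}{16}.\qquad∎$$
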